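# Minimax Regret for Linear Markov Decision Processes with Nearly Dimension-Free Local Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learning system revises its policy, the cost is often paid state by state. In linear Markov decision processes (MDPs), the only known bound on how often a state changes its action is the global switching cost $O(dH\log K)$ of Gao et al. (2021). Here $d$ is the dimension, $H$ the horizon and $K$ the number of episodes. We show that exponentially less change suffices. For i.i.d. initial states, we give an algorithm with the minimax regret $\widetilde O(\sqrt{d^2H^3K})$, up to an additive polynomial term, whose action distribution at *every* state moves by only $O(\log(dH)+\log\log K)$ in total variation over the entire run. With deterministic policies and $S\ge K$ states, the expected local switching cost is $O(SH\log(dH\log K))$, down from $O(SdH^2\log K)$. We also prove an $\Omega(SH\log\log K)$ lower bound. The algorithm is not computationally efficient.

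## 1 Introduction

A reinforcement learning (RL) system that assigns treatments to patients, or configurations to machines, disturbs its users whenever it changes its decisions. The *global* switching cost counts the policy updates. The *local* switching cost of Bai et al. (2019) counts the states whose action each update changes. The second measure is the relevant one when every patient profile is re-approved, or every machine reconfigured, separately.

Gao et al. (2021) brought switching costs to large state spaces. For linear MDPs they obtained $\sqrt K$ regret with $O(dH\log K)$ global switches, and showed that deterministic policies need $\Omega(dH/\log d)$. They set the local cost aside because it grows with the number of states. To our knowledge, later work on function approximation has done the same. Yet the local cost *per state* is meaningful in any state space, and it raises two questions.

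1. **Dimension.** One parameter update can alter the action everywhere. Must the cost to each state grow linearly with the number of parameters?
2. **Horizon.** Even randomized policies need $\widetilde\Omega(H)$ updates, because each level of the MDP is discovered through the previous one. Reaching a new level may require new behavior at all earlier levels. Must a state pay for all these updates?

The answer to both is no, and the leading term of the regret does not suffer. Our contributions are as follows.

- We give an algorithm with regret $\widetilde O(\sqrt{d^2H^3K}+\mathrm{poly}(d,H))$ and switching cost $O(\log(dH\log K))$ at every state. This is the logarithm of the previous bound, and it does not depend on the number of states or actions.
- With deterministic policies, we obtain the same regret and expected local switching cost $O(SH\log(dH\log K)+KH)$.
- We prove that the average state must incur cost $\Omega(\log\log K)$ once $d\ge\log\log K$ and $K$ is large. The per-state bound is then optimal up to the additive term $\log(dH)$.

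Unlike Gao et al. (2021), we assume i.i.d. initial states and do not bound the running time.

## 2 Related Work

For tabular MDPs with $A$ actions, Bai et al. (2019) and Zhang et al. (2020) obtained local costs $O(H^3SA\log K)$ and $O(H^2SA\log K)$. Qiao et al. (2022) showed that the optimal global cost of deterministic policies is $\Theta(HSA\log\log K)$. For randomized policies, Zhang et al. (2022) achieved $O(H+\log\log K)$ updates and proved that $\Omega(H/\log_AK+\log\log K)$ are needed. Schaul et al. (2022) measured per-state policy changes empirically in deep RL.

For linear MDPs (Yang and Wang, 2019; Jin et al., 2020), the global cost $O(dH\log K)$ is due to Gao et al. (2021) and Wang et al. (2021). He et al. (2023) combined it with regret matching the $\Omega(\sqrt{d^2H^3K})$ lower bound of Zhou et al. (2021). Kong et al. (2021) and Zhao et al. (2023) treat general function classes. Huang et al. (2022) and Qiao and Wang (2023) study exploration with few deployments, and the latter prove that deterministic policies need $\Omega(dH\log\log K)$ switches for $\sqrt K$ regret. All these results count whole updates.

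The closest work in technique is Huang et al. (2023). We take from them the use of clipped occupancies and barycentric spanners, and the idea of tracking estimation error separately from lost mass. They assume a class of features that realizes the state densities, which a linear MDP does not provide. We replace densities by multicalibrated weights (Hébert-Johnson et al., 2018; Gopalan et al., 2022). We learn these with the minimax argument for calibration (Hart, 2022; Gupta et al., 2022) and the Prod update (Cesa-Bianchi et al., 2007).

We also use doubly exponential schedules (Cesa-Bianchi et al., 2013), clipped designs (Zhang et al., 2021), reference value functions (Zhang et al., 2020) and variance-weighted regression (Zhou et al., 2021). Planning with multiplicatively accurate occupancies follows the tabular algorithm of Zhang et al. (2022).

## 3 Preliminaries

### 3.1 Notations

We write $[H]=\{1,\dots,H\}$, $\|z\|_\Lambda=\sqrt{z^\top\Lambda z}$ and $\nu(g)=\int g\,d\nu$. For a failure probability $p\in(0,1)$, let
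$$\iota=\log(4dHK/p),\qquad \delta=p/K,\qquad M=2dH\iota .$$
The symbol $\mathrm{poly}$ denotes a quantity at most $M^c$, for an absolute constant $c$ that may change between occurrences.

### 3.2 Markov Decision Process

The state space $\mathcal S$ is a standard Borel space, and the action space $\mathcal A$ is finite, of any size. Step $h\in[H]$ has a transition kernel $\mathbb P_h$ and a reward $r_h:\mathcal S\times\mathcal A\to[0,1]$. Initial states are drawn independently from an unknown distribution $\rho_1$. All functions are measurable, and ties are broken in a fixed order.

A policy $\pi$ is a collection of action distributions $\pi_h(\cdot|x)$, so policies are always Markov. A combination such as $(1-\gamma)\pi+\gamma\pi'$ is formed state by state. We write $g(x,\pi_h)=\sum_a\pi_h(a|x)g(x,a)$, and $q_h^\pi$ for the law of $(x_h,a_h)$ under $\pi$.

Let $J(\pi)=\sum_hq_h^\pi(r_h)$, let $J^*$ be its maximum, and let $Q_h^*,V_h^*$ be the optimal value functions. Then
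$$J^*-J(\pi)=\sum_hq_h^\pi(V_h^*-Q_h^*).\tag{1}$$
If $\pi^k$ is played in episode $k$, the regret is $\sum_{k=1}^K(J^*-J(\pi^k))$.

### 3.3 Linear Markov Decision Process

There is a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that
$$\mathbb P_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad r_h(x,a)=\langle\phi(x,a),\theta_h\rangle .$$
As usual, $\|\theta_h\|\le\sqrt d$ and $\|\mu_h(v)\|\le\sqrt d$ for every $v:\mathcal S\to[0,1]$. Define the known sets
$$\Theta=\{\theta:\|\theta\|\le\sqrt d,\ 0\le\langle\phi,\theta\rangle\le1\text{ everywhere}\},\qquad \mathcal G_{\rm lin}=\{\langle\phi,\theta\rangle:\theta\in\Theta\}.$$
Then $Q_h^*/H\in\mathcal G_{\rm lin}$, and $\mathbb P_hv\in\mathcal G_{\rm lin}$ for every $v:\mathcal S\to[0,1]$. Fix a $(1/K)$-net $\Theta_0\subseteq\Theta$ with $\log|\Theta_0|=O(d\iota)$.

### 3.4 Switching Cost

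The switching cost at state $x$ and step $h$ is
$$N(h,x)=\sum_{k=1}^{K-1}\mathrm{TV}\big(\pi^k_h(\cdot|x),\pi^{k+1}_h(\cdot|x)\big).$$
For deterministic policies, this is the number of times the action at $(h,x)$ changes. In that case $N^{\rm loc}=\sum_{h,x}N(h,x)$ is exactly the local cost of Bai et al. (2019).

The global cost is $N^{\rm gl}=\sum_k\mathbf 1\{\pi^k\ne\pi^{k+1}\}$. We always have $N(h,x)\le N^{\rm gl}$, and hence $N^{\rm loc}\le SH\,N^{\rm gl}$ with $S=|\mathcal S|$.

## 4 Algorithm and Result

Suppose first that the state densities $q_h^\pi(x)$ were known. Given a list $L$ of policies, imitate $\pi\in L$ at state $x$ with probability proportional to $q_h^\pi(x)$. This Markov policy has the same occupancies as a uniformly random member of $L$ (Derman and Strauch, 1966). Appending to $L$ moves the action distribution at $x$ by at most the relative increase of the total weight at $x$. These increases add up to a logarithm.

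In a linear MDP the densities cannot be estimated, since $\mu_h$ is arbitrary and most states are never seen. We instead attach to each state a random vector of weights. The weights need not be close to the densities. They only have to satisfy the flow equations when tested against action values, including those of policies built from the weights themselves.

**Menus.** A *menu* $\mathcal B$ assigns a nonempty set $\mathcal B_h(x)\subseteq\mathcal A$ to each $(h,x)$. A policy *respects* $\mathcal B$ if it plays only these actions. Such a policy $\sigma$ is a *$\xi$-cover* of $\mathcal B$ if
$$q_h^\pi(v)\le32dH\,q_h^\sigma(v)+\xi$$
for all $h$, all $v:\mathcal S\to[0,1]$ and all $\pi$ respecting $\mathcal B$.

**Candidates.** A *spanner* of a finite family of vectors in $\mathbb R^d$ is a nonempty subfamily of size at most $d$ that generates every member with coefficients in $[-1,1]$. One always exists (Awerbuch and Kleinberg, 2008). Let $\kappa_h(\cdot|x)$ be uniform on a spanner of $\{\phi(x,a):a\in\mathcal B_h(x)\}$.

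Given a rate $\gamma$, the class $\Pi$ of *candidates* is indexed by $(z_1,\dots,z_H)\in\Theta_0^H$. At $(h,x)$, a candidate plays $\arg\max_{a\in\mathcal B_h(x)}\langle\phi(x,a),z_h\rangle$ with probability $1-\gamma$, and follows $\kappa$ otherwise.

**Labels and merging.** Let $C=512dH$ and $m=\lceil10dH\iota\rceil$. For a sample size $n$, let $\mathcal W=\{0,\frac1n,\frac2n,\dots,C\}^\Pi$. A *labeler* $\mathsf W_h$ is a Markov kernel from $\mathcal S$ to $\mathcal W$. Given a set $D_{h-1}\subseteq\Pi$, we trim a label $w$ to
$$u_h^\pi(w)=w^\pi\,\mathbf 1\{w^\pi\le32\,w(D_{h-1})\},\qquad w(D)=\sum_{\pi'\in D}w^{\pi'}.$$
Let $\bar u_h^\pi(x)$ be the mean of $u_h^\pi(w)$ over $w\sim\mathsf W_h(x)$. For a nonempty list $L$ of candidates, with repetitions allowed, put
$$\sigma_h^L(\cdot|x,w)=\frac{\sum_{\pi\in L}u_h^\pi(w)\,\pi_h(\cdot|x)}{\sum_{\pi\in L}u_h^\pi(w)},$$
or $\kappa_h(\cdot|x)$ if the denominator vanishes. Averaging over $w\sim\mathsf W_h(x)$ gives the *merged policy* $\sigma^L$, an ordinary Markov policy.

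A *test class* $\mathcal G\supseteq\mathcal G_{\rm lin}$ is a set of functions $\mathcal S\times\mathcal A\to[0,1]$ that has a $(1/K)$-net of size $e^{\mathrm{poly}}$ in the supremum norm.

---

**Algorithm 1: FIT**

*Input:* a menu $\mathcal B$, a test class $\mathcal G$, a rate $\gamma$, a sample size $n$, and optionally a guide policy $\sigma^\circ$.

Let $D_0$ consist of any one candidate. Write $L_j$ for the concatenation of $D_0,\dots,D_j$. For rounds $h=1,\dots,H$:

1. Without a guide, let $\beta^h$ follow $\sigma^{L_{h-1}}$ before step $h$ and $\kappa$ from step $h$ on. With a guide, let $\beta^h=(1-\gamma)\sigma^\circ+\gamma\kappa$.
2. Play $\beta^h$ for three blocks of $n$ episodes.
3. If $h=1$, let $\mathsf W_1$ output the all-ones vector. Otherwise train $\mathsf W_h$ on block 1 of this round and block 3 of the previous round (Appendices A.2 and A.3).
4. From the step-$h$ states $x_1,\dots,x_n$ of block 2, define the measures $\hat q_h^\pi(g)=\frac1n\sum_i\bar u_h^\pi(x_i)\,g(x_i,\pi_h)$.
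5. Let $D_h\subseteq\Pi$ index a spanner of $\{\hat q_h^\pi(\phi):\pi\in\Pi\}$.

*Output:* the measures $\hat q_h^\pi$, the merging rule $L\mapsto\sigma^L$, and the policy $\sigma^{L_{H-1}}$.

---

The main algorithm uses two absolute constants $c_0,c_1$, which are fixed in the proof.

---

**Algorithm 2: Linear MDP with Low Local Switching Cost**

If $K<M^{c_1}$, play one fixed policy. Otherwise set $K_0=\lceil K/M^{2c_0}\rceil$ and run the following until $K$ episodes have been played.

*Stage 1: prune actions.* Let $\mathcal B^1$ be the full menu, $\gamma=1/(2H)$ and $n=\lceil\sqrt{K_0}\rceil$. For $t=1,\dots,\lceil\log_2\log_2K_0\rceil$:

1. Run FIT on $\mathcal B^t$ and $\mathcal G_{\rm lin}$ to get a policy $\sigma^t$. Use no guide if $t=1$, and the guide $\sigma^1$ otherwise.
2. Play $(1-\gamma)\sigma^t+\gamma\kappa$ for $Hn_t$ episodes, where $n_t=\lceil K_0^{1-2^{-t}}\rceil$.
3. Delete provably suboptimal actions to get $\mathcal B^{t+1}$ (Appendix A.4).

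*Stage 2: learn accurate weights.* Run FIT without a guide on the last menu. Use $\gamma=1/(2HM^{2c_0})$, $n=\lceil K^{3/4}\rceil$ and the test class of Appendix A.5. Let $\Pi_1=\Pi$.

*Stage 3: eliminate policies.* For $t=1,2,\dots$:

1. Choose a design list $L$ from $\Pi_t$ (Appendix A.5).
2. Play $\sigma^L$ for $\lceil8\iota\rceil$ blocks of $n_t'=2^{t-1}K_0$ episodes.
3. Keep in $\Pi_{t+1}$ the members of $\Pi_t$ whose estimated value is within $2\varepsilon_t$ of the best, where $\varepsilon_t=320H\sqrt{dm/n_t'}$.

---

**Theorem 1 (Regret and Per-State Switching Cost).** *In every linear MDP, with probability at least $1-p$, Algorithm 2 has regret*
$$O\big(\sqrt{d^2H^3K\iota^2}\big)+(dH\iota)^{O(1)}.$$
*On every run, and for all $h\in[H]$ and $x\in\mathcal S$,*
$$N(h,x)=O(\log(dH\iota)).$$

For $p=1/K$, the cost per state is $O(\log(dH)+\log\log K)$. The leading regret term is optimal up to the factor $\iota$. We have not optimized the additive polynomial. The next result gives deterministic policies.

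**Corollary 1 (Deterministic Policies).** *Let $S=|\mathcal S|$ be finite.*

*(a) There is an algorithm that plays a deterministic policy in each episode, satisfies the regret bound of Theorem 1 with probability at least $1-2p$, and has*
$$\mathbb E\,N^{\rm loc}\le O(SH\log(dH\iota))+KH.$$

*(b) Suppose no state has probability above $p/(HK^2)$ under $\rho_1$ or any $\mathbb P_h(\cdot|x,a)$. Then deterministic policies achieve the same regret bound, with probability at least $1-3p$, and $N^{\rm gl}=O(H+\log(d\iota))$.*

In the large-state regime $S\ge K$, the term $KH$ is absorbed. Part (b) shows that the factor $d$ in the global lower bound of Gao et al. (2021) depends on the presence of states with noticeable probability.

## 5 Proof Sketch of Theorem 1

### 5.1 Regret Analysis

The main lemma says that the learned weights can stand in for the densities. Write $a\approx b$ if $a\le e^{\gamma H}b+\xi$ and $b\le e^{\gamma H}a+\xi$.

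**Lemma 1.** *Run FIT with $1/\mathrm{poly}\le\gamma\le1/(2H)$ and $n\le K$. If there is a guide, suppose it is a $(\mathrm{poly}/n)$-cover of the full menu. With probability at least $1-2H\delta$, the following hold with $\xi\le\mathrm{poly}/n$.*

*(a) For all $h$, $g\in\mathcal G$, $\pi\in\Pi$ and lists $L$ with $|L|\le m$,*
$$q_h^\pi(g)\approx\hat q_h^\pi(g),\qquad q_h^{\sigma^L}(g)\approx\frac1{|L|}\sum_{\pi\in L}\hat q_h^\pi(g).$$

*(b) The output policy is a $\xi$-cover of $\mathcal B$.*

The additive error is of order $1/n$, so about $\sqrt K$ episodes give a cover accurate enough for the whole run. Stage 1 uses such covers to reach a menu in which every policy is $(\mathrm{poly}/\sqrt K)$-optimal. This is a polynomial factor short of the minimax accuracy. Stage 3 removes that factor in $O(\log M)$ doubling phases.

### 5.2 Switching Cost Analysis

**Lemma 2.** *The policy changes inside an unguided run of FIT add at most $1+\log(32dH)$ to each $N(h,x)$.*

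*Proof.* At step $h$, the run plays $\kappa$ in rounds $1,\dots,h$, and then $\sigma^{L_h},\dots,\sigma^{L_{H-1}}$. The first change costs at most $1$. For the others, convexity of total variation lets us fix the label $w$.

If $w(D_{h-1})=0$, all trimmed weights vanish and nothing moves. Otherwise put $U_j=\sum_{\pi\in L_j}u_h^\pi(w)$ for $h\le j\le H-1$. Members of $D_{h-1}$ are never trimmed, and $|L_j|\le dH$. Hence
$$w(D_{h-1})\le U_j\le32dH\,w(D_{h-1}).$$
The rule for $L_{j+1}$ is a mixture that gives weight $U_j/U_{j+1}$ to the rule for $L_j$. Their distance is at most $1-U_j/U_{j+1}\le\log(U_{j+1}/U_j)$, and these terms telescope. ∎

Algorithm 2 makes two unguided runs, and a guided run plays a single policy. Outside the unguided runs the policy changes only $O(\log M)$ times.

## 6 Lower Bound

**Theorem 2.** *Let $d\ge4$, $H\ge2$ and $\varrho\ge1$, and let $S$ be even. Suppose that*
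$$\ell=\min\Big\{d-2,\ \Big\lfloor\log_2\frac{\log K}{2\log(200\varrho)}\Big\rfloor\Big\}\ge1 .$$
*Consider an algorithm, with deterministic or randomized policies, whose expected regret is at most $\varrho\sqrt K$ on every $d$-dimensional linear MDP with horizon $H$, $S$ states and $2^\ell$ actions. On one of these MDPs,*
$$\mathbb E\,N^{\rm loc}\ge S(H-1)\ell/4 .$$

Take $\varrho$ polynomial in $d$, $H$ and $\log K$. Then $\ell=\Omega(\log\log K)$ whenever $d\ge\log\log K$ and $\log(dH)\le\sqrt{\log K}$. If also $dH\le(\log K)^{O(1)}$, Theorems 1 and 2 match, and the optimal cost per state is $\Theta(\log\log K)$.

### 6.1 Proof Sketch of Theorem 2

We adapt the multi-scale instances of batched bandits (Gao et al., 2019). A lower bound on the number of updates would not suffice, since an update may move very little probability. We therefore let an action consist of $\ell$ signs, each matched against a hidden sign at its own scale. The $j$-th sign cannot be learned by episode $k_{j-1}$, but must be mostly correct by episode $k_j$. Each of these $\ell$ intervals forces constant movement at the average state.

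## 7 Conclusion and Future Works

Learning a linear MDP requires many policy updates, but no single state has to absorb them. Minimax regret is compatible with a cost of $O(\log(dH\log K))$ at every state. Three questions remain open.

**The Additive Term.** We do not know whether $\log(dH)$ is necessary when $dH$ is much larger than $\log K$.

**Deterministic Policies with Fewer States.** Corollary 1(a) needs some additive term, because $N^{\rm loc}\ge N^{\rm gl}$. It may be possible to reduce $KH$ to $\mathrm{poly}(d,H,\log K)$.

**Computation and Arbitrary Initial States.** Our labelers enumerate exponentially many tests and rely on a fixed initial distribution. We do not know whether either restriction can be removed.

## Appendix A: Upper Bound Proof

### A.1 Basic facts

If $K<M^{c_1}$, the regret is at most $HK\le\mathrm{poly}$ and nothing switches. So assume $K\ge M^{c_1}$. We choose $c_1$ last, so that each $\mathrm{poly}$ below is at most $K^{1/4}$.

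**Fact 1 (Chernoff bound).** Let $\hat\mu$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, and let $\gamma\in(0,1]$. With probability at least $1-\delta'$, each of $\mu,\hat\mu$ is at most $1+\gamma$ times the other, plus $O(\log(2/\delta')/(\gamma n))$.

**Fact 2 (Abbasi-Yadkori et al., 2011, Theorem 2).** Take at most $K$ i.i.d. pairs $(\phi_i,y_i)$ with $\|\phi_i\|\le1$, $y_i\in[0,H]$ and $\mathbb E[y_i|\phi_i]=\langle\phi_i,\theta\rangle$, where $\|\theta\|\le H\sqrt d$. Let $\Lambda=I+\sum_i\phi_i\phi_i^\top$ and $\hat\theta=\Lambda^{-1}\sum_i\phi_iy_i$. With probability at least $1-\delta$, we have $\|\hat\theta-\theta\|_\Lambda\le3H\sqrt{d\iota}$.

### A.2 Learning a labeler

For a labeler $\mathsf W$, a measure $\nu$ on $\mathcal S$ and a function $f(x,w)$, write
$$\nu[f]=\int\mathbb E_{w\sim\mathsf W(x)}f(x,w)\,\nu(dx).$$

**Lemma 3.** *Let $\gamma\in(0,1]$ and $B\ge C$, and let $\mathcal F$ be a finite set of functions $\mathcal S\times\mathcal W\to[0,1]$. Let $\rho$ be an unknown distribution and $(T^\pi)_{\pi\in\Pi}$ unknown finite nonnegative measures on $\mathcal S$.*

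*Suppose we have $n$ i.i.d. samples $x_i\sim\rho$. Suppose we also have, independently, $n$ i.i.d. pairs $(Y_i,x_i')\in[-B,B]^\Pi\times\mathcal S$ such that, for all $\pi$ and $v:\mathcal S\to[0,1]$,*
$$\mathbb E[Y^\pi v(x')]=T^\pi(v),\qquad\mathbb E[(Y^\pi)^2v(x')]\le B\,T^\pi(v).$$
*Then we can construct a labeler such that, with probability at least $1-\delta$, for all $\pi\in\Pi$ and $f\in\mathcal F$,*
$$\rho[w^\pi f]\le(1+\gamma)T^\pi[f]+\epsilon,\tag{2}$$
$$T^\pi[f\,\mathbf 1\{w^\pi<C\}]\le(1+\gamma)\rho[w^\pi f]+\epsilon.\tag{3}$$
*Here $\epsilon=54B\lambda/(\gamma n)$ and $\lambda=\log(4|\Pi||\mathcal F|/\delta)$.*

*Proof.* Index the inequalities by $e=(\pi,f,\pm)$, and write $\pi_e$ for the first entry. Put $f_e=f$ for the sign $+$, and $f_e=-f\,\mathbf 1\{w^\pi<C\}$ for the sign $-$. Let $\eta=\gamma/(12B)$.

We build kernels $\mathsf W^1,\dots,\mathsf W^n$ in order and output their average. Having chosen $\mathsf W^i$ from the earlier samples, define
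$$Z_i(e)=\mathbb E_{w\sim\mathsf W^i(x_i)}\big[w^{\pi_e}f_e(x_i,w)\big]-Y_i^{\pi_e}\,\mathbb E_{w\sim\mathsf W^i(x_i')}f_e(x_i',w).$$
Let $P_i(e)=\prod_{j\le i}(1+\eta Z_j(e))$, with $P_0=1$. Note that $|\eta Z_i(e)|\le1/6$.

Let $[\cdot]_i$ denote brackets for $\mathsf W^i$. Given the earlier samples, $Z_i(e)$ has mean $a_i(e)$ and second moment at most $2B\,b_i(e)$, where
$$a_i(e)=\rho[w^{\pi_e}f_e]_i-T^{\pi_e}[f_e]_i,\qquad b_i(e)=\rho[w^{\pi_e}|f_e|]_i+T^{\pi_e}[|f_e|]_i .$$

*Choice of $\mathsf W^i$.* Let $\alpha(e)\propto P_{i-1}(e)$ be a probability vector. Fix $x$, and put $\Gamma^\pi(w)=\sum_{e:\pi_e=\pi}\alpha(e)f_e(x,w)$. Then $\sum_\pi|\Gamma^\pi(w)|\le1$, and $\Gamma^\pi(w)\ge0$ when $w^\pi=C$. We claim that some distribution on $\mathcal W$ satisfies
$$\mathbb E_w\sum_\pi\Gamma^\pi(w)(sw^\pi-t^\pi)\le s/n\qquad\text{for all }s\ge0,\ t\in\mathbb R_{\ge0}^\Pi .\tag{4}$$

Both sides are linear in $(s,t)$, so we may restrict $(s,t)$ to the simplex. By the minimax theorem, it suffices to find one $w$ for each fixed $(s,t)$. Let $w^\pi$ be the largest grid value with $sw^\pi\le t^\pi$. If $w^\pi=C$, the corresponding term is nonpositive. Otherwise $|sw^\pi-t^\pi|\le s/n$. This proves the claim.

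Let $\mathsf W^i(x)$ be the solution of (4) with least Euclidean norm. It is measurable in $x$ and does not involve $\rho$ or $T^\pi$. Now take $s$ and $t^\pi$ in (4) to be the densities of $\rho$ and $T^\pi$ with respect to $\rho+\sum_\pi T^\pi$, and integrate over $x$. This gives $\sum_e\alpha(e)a_i(e)\le1/n$.

*Concentration.* It follows that $\mathbb E\sum_eP_n(e)\le2|\Pi||\mathcal F|(1+\eta/n)^n$. By Markov's inequality, with probability at least $1-\delta/2$, we have $\log P_n(e)\le\lambda+1$ for all $e$.

Next, $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$. Hence
$$P_i(e)^{-1}\exp\sum_{j\le i}\big(\eta a_j(e)-4\eta^2B\,b_j(e)\big)$$
is a nonnegative supermartingale. With probability at least $1-\delta/2$, its final value is at most $\exp(\lambda)$ for all $e$. On both events,
$$\frac1n\sum_ia_i(e)\le\frac\gamma3\cdot\frac1n\sum_ib_i(e)+\frac{3\lambda}{\eta n}.$$
Averages of the brackets $[\cdot]_i$ are the brackets of the output labeler. Rearranging, and using $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$, gives (2) for the sign $+$ and (3) for the sign $-$. ∎

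### A.3 Proof of Lemma 1

Let $\rho_h$ be the law of $x_h$ under $\beta^h$. Brackets of a measure with subscript $h$ use the labeler $\mathsf W_h$. Define nonnegative measures, each of mass at most $C$, by
$$F_h^\pi(g)=\rho_h[u_h^\pi\,g(x,\pi_h)],\qquad T_{h+1}^\pi(v)=F_h^\pi(\mathbb P_hv),\qquad F_h^L=\frac1{|L|}\sum_{\pi\in L}F_h^\pi .$$
Throughout, $v$ denotes a function $\mathcal S\to[0,1]$. We use $(1+\gamma)^H\le2$ and $(1-\gamma)^H\ge1/2$ freely.

Call $(L,\tau)$ a *matched pair* if either $|L|\le m$ and $\tau=\sigma^L$, or $L=(\pi)$ and $\tau=\pi$. In the second case $\tau$ ignores the label. For a matched pair and $g\in\mathcal G$, let $f(x,w)=\sum_a\tau_h(a|x,w)g(x,a)$. The definition of merging gives
$$F_h^L(g)=\frac1{|L|}\sum_{\pi\in L}\rho_h[u_h^\pi f].\tag{5}$$

**Training.** For $h\ge2$, let $\mathcal F_h$ contain all these functions $f$ with $g$ in the net of $\mathcal G$. Let it also contain $\mathbf 1\{w^\pi=C\}$ and $\mathbf 1\{w^\pi>32w(D_{h-1})\}$ for every $\pi$. This class does not depend on $\mathsf W_h$, and $\log|\mathcal F_h|\le\mathrm{poly}$.

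Write $\phi(x,\pi_{h-1})=\sum_ac^\pi(x,a)\phi(x,a)$, where $|c^\pi|\le1$ and $c^\pi(x,\cdot)$ is supported on the spanner at $(h-1,x)$. For each step-$(h-1)$ transition $(x,a,x')$ in block 3 of round $h-1$, put
$$Y^\pi=\bar u_{h-1}^\pi(x)\,\frac{c^\pi(x,a)}{\beta^{h-1}_{h-1}(a|x)} .$$
By linearity, $\mathbb E[Y^\pi v(x')]=T_h^\pi(v)$. At this step, both $\beta^{h-1}$ and $\pi$ play every spanner action with probability at least $\gamma/d$. Therefore $|Y^\pi|\le Cd/\gamma$, and
$$\mathbb E[(Y^\pi)^2v(x')\,|\,x]\le\bar u^\pi_{h-1}(x)\frac{Cd}\gamma\sum_{a\in\text{spanner}}\mathbb P_{h-1}v(x,a)\le\bar u^\pi_{h-1}(x)\frac{Cd^2}{\gamma^2}\,\mathbb P_{h-1}v(x,\pi_{h-1}).$$

We obtain $\mathsf W_h$ from Lemma 3 with $B=Cd^2/\gamma^2$, using these pairs and the step-$h$ states in block 1 of round $h$. The data through block 2 of round $h-1$ determine $\beta^h$, $\mathcal F_h$ and $T_h^\pi$. Conditionally on those data, the two samples are independent and each is i.i.d., as required.

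So, with probability at least $1-2H\delta$, the following hold for some $\epsilon\le\mathrm{poly}/n$. First, (2) and (3) hold at every step $h\ge2$. Second, by Fact 1 applied to block 2, for all $h$, $\pi$ and $g$,
$$\hat q_h^\pi(g)\le(1+\gamma)F_h^\pi(g)+\epsilon,\qquad F_h^\pi(g)\le(1+\gamma)\hat q_h^\pi(g)+\epsilon.\tag{6}$$
Passing from the net to all of $\mathcal G$ adds at most $3C/K$ to $\epsilon$. The rest of the proof is deterministic.

**Step 1: the weights create no mass.** For every matched pair and $g\in\mathcal G$,
$$F_h^L(g)\le(1+\gamma)^{h-1}\big(q_h^\tau(g)+(h-1)\epsilon\big).\tag{7}$$
At $h=1$ this is an equality. For $h\ge2$, let $v(x)=g(x,\tau_h)$, which is the mean of $f(x,w)$ over the label. By (5), $u_h^\pi\le w^\pi$ and (2),
$$F_h^L(g)\le\frac{1+\gamma}{|L|}\sum_{\pi\in L}T_h^\pi(v)+\epsilon=(1+\gamma)F_{h-1}^L(\mathbb P_{h-1}v)+\epsilon .$$
Now $\mathbb P_{h-1}v\in\mathcal G$ and $q_{h-1}^\tau(\mathbb P_{h-1}v)=q_h^\tau(g)$, so induction gives (7). This step uses no coverage property, which is why errors are not amplified from level to level.

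**Step 2: the data cover the weighted flows.** Let $h\ge2$. The numbers $\hat q_{h-1}^\pi(\mathbb P_{h-1}v)$ are nonnegative and linear in $\hat q_{h-1}^\pi(\phi)$. The spanner property and (6) therefore give
$$T_h^\pi(v)\le4\sum_{\pi'\in D_{h-1}}T_h^{\pi'}(v)+3d\epsilon.\tag{8}$$
For $h-1\le j\le H-1$, the list $L_j$ contains $D_{h-1}$ and has length at most $dH$. Applying (7) to $L_j$ yields
$$T_h^\pi(v)\le8dH\,q_h^{\sigma^{L_j}}(v)+11dH^2\epsilon.\tag{9}$$
Without a guide, $q_h^{\sigma^{L_{h-1}}}(v)=\rho_h(v)$. With a guide, $q_h^{\sigma^\circ}(v)\le2\rho_h(v)$, and (7) gives
$$T_h^\pi(v)\le2q_h^\pi(v)+2H\epsilon\le128dH\,\rho_h(v)+\mathrm{poly}/n.$$
In both cases there is a $\zeta$ with $\epsilon\le\zeta\le\mathrm{poly}/n$ such that
$$T_h^\pi(v)\le\tfrac C4\,\rho_h(v)+\zeta.\tag{10}$$

**Step 3: capping and trimming lose little mass.** Let $I=\mathbf 1\{w^\pi=C\}$. By (2), $C\rho_h[I]\le2T_h^\pi[I]+\epsilon$. Substituting into (10) gives $T_h^\pi[I]\le2\zeta+\epsilon/2$. So (3) implies, for every test $f$,
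$$T_h^\pi[f]\le(1+\gamma)\rho_h[w^\pi f]+4\zeta.\tag{11}$$

Next let $I'=\mathbf 1\{w^\pi>32w(D_{h-1})\}$ and $X=\rho_h[w^\pi I']$. Using (2), (8) and (11) in turn,
$$X\le8\sum_{\pi'\in D_{h-1}}T_h^{\pi'}[I']+7d\epsilon\le16\,\rho_h[w(D_{h-1})I']+39d\zeta\le X/2+39d\zeta .$$
Thus $X\le78d\zeta$, and (11) gives
$$T_h^\pi[f]\le(1+\gamma)\rho_h[u_h^\pi f]+160d\zeta .$$
By (5), and in the notation of Step 1, this says $F_{h-1}^L(\mathbb P_{h-1}v)\le(1+\gamma)F_h^L(g)+160d\zeta$. Induction yields
$$q_h^\tau(g)\le(1+\gamma)^{h-1}\big(F_h^L(g)+160(h-1)d\zeta\big).\tag{12}$$
Inequalities (6), (7) and (12) prove part (a).

**Step 4: the cover.** The case $h=1$ is trivial, so fix $h\ge2$ and $v$. Consider maximizing $\mathbb E\,v(x_h)$ over policies that respect $\mathcal B$. The optimal action values at steps before $h$ lie in $\mathcal G_{\rm lin}$. Acting greedily for the nearest points of $\Theta_0$ loses at most $2H/K$.

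The corresponding candidate $\pi$ takes the greedy branch at all steps with probability at least $1/2$. So every $\pi'$ respecting $\mathcal B$ satisfies
$$q_h^{\pi'}(v)\le2q_h^\pi(v)+\frac{2H}K\le4T_h^\pi(v)+\frac{\mathrm{poly}}n\le32dH\,q_h^{\sigma^{L_{H-1}}}(v)+\frac{\mathrm{poly}}n,$$
by (12) and (9). This proves part (b). ∎

### A.4 Stage 1: pruning actions

In phase $t$, split the $Hn_t$ episodes into $H$ equal folds, and use fold $h$ only for step $h$. Start from $\overline V_{H+1}=\underline V_{H+1}=0$ and work backwards.

For each target $y\in\{r_h,\overline V_{h+1},\underline V_{h+1},\overline V_{h+1}^2/H\}$, let $\hat E_h[y](x,a)$ be the ridge prediction of Fact 2, clipped to $[0,H]$. Let $\Lambda_h$ be the covariance matrix in that fact, and put $b_h=\min\{H,3H\sqrt{d\iota}\,\|\phi\|_{\Lambda_h^{-1}}\}$. Define
$$\overline Q_h=\hat E_h[r_h]+\hat E_h[\overline V_{h+1}]+2b_h,\qquad\underline Q_h=\hat E_h[r_h]+\hat E_h[\underline V_{h+1}]-2b_h,$$
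both clipped to $[0,H]$. Let $\overline V_h$ and $\underline V_h$ be their maxima over $\mathcal B_h^t(x)$. The next menu is
$$\mathcal B_h^{t+1}(x)=\big\{a\in\mathcal B_h^t(x):\overline Q_h(x,a)\ge\min\{\underline V_h(x),\overline V_h(x)\}\big\}.$$
For the analysis, define widths by $\omega_{H+1}=0$ and
$$\omega_h(x)=\max_{a\in\mathcal B_h^t(x)}(8b_h+\mathbb P_h\omega_{h+1})(x,a).$$

**Lemma 4.** *Except with probability $O(H\delta)$ per phase, the following hold in each phase $t$.*

*(a) Each $\hat E_h[y]$ is within $b_h$ of the conditional mean of $y$.*

*(b) All optimal actions survive, and $0\le\overline V_h-V_h^*\le\omega_h$. Moreover, $\overline V_h(x)-Q_h^*(x,a)\le2\omega_h(x)$ for $a\in\mathcal B_h^{t+1}(x)$.*

*(c) Every $\pi$ respecting $\mathcal B^t$ has $\sum_hq_h^\pi(\omega_h)\le\mathrm{poly}/\sqrt{n_t}$.*

*Proof.* The target functions at step $h$ are independent of fold $h$, so Fact 2 gives (a).

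Suppose $\mathcal B^t$ contains the optimal actions. Backward induction gives $\underline Q_h\le Q_h^*\le\overline Q_h$ and
$$\overline Q_h-\underline Q_h\le8b_h+\mathbb P_h(\overline V_{h+1}-\underline V_{h+1}).$$
Hence optimal actions survive, $\overline Q_h-\underline Q_h\le\omega_h$ on $\mathcal B^t$, and $\overline V_h-\underline V_h\le\omega_h$. A surviving action satisfies
$$Q_h^*\ge\overline Q_h-\omega_h\ge\underline V_h-\omega_h\ge\overline V_h-2\omega_h.$$
This proves (b).

For (c), let $\bar\sigma=(1-\gamma)\sigma^t+\gamma\kappa$. The functions $\|\Xi\phi\|$ with $\|\Xi\|_{\rm op}\le1$ have a $(1/K)$-net of size $e^{O(d^2\iota)}$. The average of $\|\phi\|_{\Lambda_i^{-1}}$ over fold $i$ is at most $\sqrt{d/n_t}$. So Fact 1 gives
$$q_i^{\bar\sigma}\big(\|\phi\|_{\Lambda_i^{-1}}\big)\le2\sqrt{d/n_t}+O(d^2\iota/n_t).$$
By the spanner property,
$$\max_{a\in\mathcal B_i^t(x)}\|\phi(x,a)\|_{\Lambda_i^{-1}}\le\frac d\gamma\,\mathbb E_{a\sim\bar\sigma_i(\cdot|x)}\|\phi(x,a)\|_{\Lambda_i^{-1}}.$$

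By Lemma 1, $\sigma^t$ is a $(\mathrm{poly}/n)$-cover of $\mathcal B^t$. The polynomial does not grow with $t$, because the guide is always $\sigma^1$. Apply the cover inequality to $v(x)=\max_{a\in\mathcal B_i^t(x)}b_i(x,a)/H$, and use $q_i^{\sigma^t}(v)\le2q_i^{\bar\sigma}(v)$ and $n\ge\sqrt{n_t}$. We get $q_i^{\pi'}(b_i)\le\mathrm{poly}/\sqrt{n_t}$ for every $\pi'$ respecting $\mathcal B^t$.

Finally, $q_h^\pi(\omega_h)=8\sum_{i\ge h}q_i^{\pi'}(b_i)$, where $\pi'$ follows $\pi$ before step $h$ and the maximizers defining $\omega$ from then on. ∎

By (1) and Lemma 4, every policy respecting $\mathcal B^{t+1}$ is $(\mathrm{poly}/\sqrt{n_t})$-optimal. Since $n_{t+1}/\sqrt{n_t}\le2\sqrt{K_0}$, line 2 of each phase after the first has regret at most $\mathrm{poly}\cdot\sqrt{K_0}$. The rest of Stage 1 lasts at most $\mathrm{poly}\cdot\sqrt{K_0}$ episodes. The last phase has $n_t\ge K_0/2$.

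None of these polynomials depends on the choice of $K_0$. So there is an absolute constant $c_0$ such that Stage 1 has regret at most $M^{c_0}\sqrt{K_0}$, and the bound in Lemma 4(c) for the last phase is at most $M^{c_0}/\sqrt{K_0}$. This fixes $c_0$, and Stage 1 then has regret at most $2\sqrt K$.

From now on, $\mathcal B$ is the final menu, and $\overline V,\hat E,b,\omega$ refer to the last phase. For every $\pi$ respecting $\mathcal B$,
$$\sum_hq_h^\pi(\omega_h)\le\Delta:=\frac{M^{2c_0}}{\sqrt K}\le1,\qquad J^*-J(\pi)\le2\Delta.\tag{13}$$

### A.5 Stages 2 and 3: reaching the minimax rate

**Advantages and variances.** Write $r_h+\mathbb P_h\overline V_{h+1}=\langle\phi,\vartheta_h\rangle$, and note that $\vartheta_h/(2H)\in\Theta$. Let $A_h=\langle\phi,\vartheta_h\rangle-\overline V_h$. Telescoping gives
$$J(\pi)=\rho_1(\overline V_1)+\sum_hq_h^\pi(A_h).$$
By Lemma 4(b), $Q_h^*\le\langle\phi,\vartheta_h\rangle\le Q_h^*+\mathbb P_h\omega_{h+1}$. Hence $|A_h|\le2\omega_h$ on $\mathcal B$.

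Let $\mathrm{Var}_h=\mathbb P_h\overline V_{h+1}^2-(\mathbb P_h\overline V_{h+1})^2$. Define the known functions
$$s_h^2=\max\big\{1,\ H\hat E_h[\overline V_{h+1}^2/H]-\hat E_h[\overline V_{h+1}]^2+3Hb_h\big\}\le4H^2,\qquad\psi_h=\phi/s_h .$$
Lemma 4(a) gives $\mathrm{Var}_h\le s_h^2\le1+\mathrm{Var}_h+6Hb_h$. For $\pi$ respecting $\mathcal B$, shifting the index in the first term of the variance gives
$$\sum_hq_h^\pi(\mathrm{Var}_h)\le\sum_hq_h^\pi\big(\overline V_h^2-(\mathbb P_h\overline V_{h+1})^2\big)\le2H\sum_hq_h^\pi(1+|A_h|)\le2H^2+4H\Delta .$$
Since $8b_h\le\omega_h$ on $\mathcal B$, we conclude that
$$\sum_hq_h^\pi(s_h^2)\le8H^2.\tag{14}$$

**The test class.** Let $R=\sqrt K$. Stage 2 uses $\mathcal G_{\rm lin}$ together with the following functions, for all $h$, $\theta\in\Theta$ and $\|z\|\le H\sqrt K$:

- $s_h^2/(4H^2)$;
- $g_{h,z}=\min\{1,\langle\psi_h,z\rangle^2/R\}$;
- $\max_{a'\in\mathcal A}\langle\phi(x,a'),\theta\rangle-\langle\phi(x,a),\theta\rangle$;
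- the positive and negative parts of $\langle\phi,\theta\rangle-\overline V_h/(2H)$.

These functions are $2$-Lipschitz in $\theta$ and $z$, so they form a test class. The class contains $(V_h^*-Q_h^*)/H$ and both parts of $A_h/(2H)$. We condition on the event of Lemma 1 for Stage 2, where now
$$\xi\le\frac{\mathrm{poly}}{K^{3/4}}\le\frac1{4mH^3\sqrt K}.$$

**The design list.** In phase $t$ of Stage 3, start with $G_h=I/(KH^2)$ and a list $L$ holding any one member of $\Pi_t$. For the current matrices, put
$$\tilde\psi_h=\psi_h\min\big\{1,\sqrt R/\|\psi_h\|_{G_h^{-1}}\big\},\qquad\lambda_h=\|\tilde\psi_h\|^2_{G_h^{-1}}=\min\{R,\|\psi_h\|^2_{G_h^{-1}}\}.$$
While some $\pi\in\Pi_t$ has $\sum_h\hat q_h^\pi(\lambda_h)>1$, append it to $L$ and add $\hat q_h^\pi(\tilde\psi_h\tilde\psi_h^\top)$ to $G_h$ for every $h$.

Each addition at least doubles $\prod_h\det G_h$, because $\prod_h\det(I+X_h)\ge1+\sum_h\operatorname{tr}X_h$ for $X_h\succeq0$. Over at most $K$ additions, this product grows by a factor of at most $(1+CK^2H^2)^{dH}\le e^{5dH\iota}$. So the loop ends with $|L|\le m$, and then
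$$\sum_h\hat q_h^\pi(\lambda_h)\le1\qquad\text{for all }\pi\in\Pi_t.\tag{15}$$
Below, $G_h$ and $\lambda_h$ have their final values.

**The estimates.** For each step $h$ and each block of $n_t'$ episodes, compute
$$\Lambda=\frac I{H^2}+\sum_i\psi_i\psi_i^\top,\qquad\tilde\vartheta=\Lambda^{-1}\sum_i\psi_i\,\frac{r_h(x_i,a_i)+\overline V_{h+1}(x_i')}{s_h(x_i,a_i)} .$$
Here $(x_i,a_i,x_i')$ are the step-$h$ transitions of the block and $\psi_i=\psi_h(x_i,a_i)$.

Among the $\lceil8\iota\rceil$ block estimates, let $\hat\vartheta_h$ be the one at the center of the smallest $G_h$-ball containing more than half of them (see Hsu and Sabato, 2016). Let $\hat A_h$ be $\langle\phi,\hat\vartheta_h\rangle$ clipped to $[0,2H]$, minus $\overline V_h$. The estimated value of $\pi$ is $\hat J(\pi)=\sum_h\hat q_h^\pi(\hat A_h)$.

**Lemma 5.** *In a completed phase $t$, with probability at least $1-H\delta$, every $\pi\in\Pi_t$ satisfies*
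$$|\hat J(\pi)+\rho_1(\overline V_1)-J(\pi)|\le\varepsilon_t.$$

*Proof.* Fix $h$ and a block, and write $n'=n_t'\le K$ and $\sigma=\sigma^L$.

*Covariance.* Let $\|z\|_{G_h}=1$, so that $\|z\|\le H\sqrt K$. Every vector $\tilde\psi_h$ used in the loop has squared $G_h^{-1}$-norm at most $R$, since $G_h$ only grows. Hence $\langle\tilde\psi_h,z\rangle^2\le Rg_{h,z}$. By Lemma 1(a),
$$1\le\frac{\|z\|^2}{KH^2}+R\sum_{\pi\in L}\hat q_h^\pi(g_{h,z})\le\frac{\|z\|^2}{KH^2}+2Rm\,q_h^\sigma(g_{h,z})+\frac12 .$$
Apply Fact 1 over a net of the functions $g_{h,z}$. With probability at least $7/8$, for all such $z$,
$$z^\top\Lambda z\ge\frac{\|z\|^2}{H^2}+\frac{Rn'}2q_h^\sigma(g_{h,z})-O(Rd\iota)\ge\frac{n'}{8m}-O(Rd\iota)\ge\frac{n'}{16m}.$$
The last inequality uses $n'\ge K/\mathrm{poly}$. Thus $\Lambda\succeq\frac{n'}{16m}G_h$.

*Noise.* Given all pairs $(x_i,a_i)$, the rescaled regression noises are independent and centered, with variance at most $1$. Therefore
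$$\mathbb E\|\tilde\vartheta-\vartheta_h\|_\Lambda^2\le d+\|\vartheta_h\|^2/H^2\le5d.$$
By Markov's inequality and the covariance bound, each block satisfies $\|\tilde\vartheta-\vartheta_h\|_{G_h}^2\le640dm/n'$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks do so, except with probability $\delta$. Any two majorities intersect, so the triangle inequality gives
$$\|\hat\vartheta_h-\vartheta_h\|_{G_h}\le3\sqrt{640dm/n'}\le76\sqrt{dm/n'}.$$

*Evaluation.* Distinguishing whether $\lambda_h<R$ or $\lambda_h=R$, we get
$$|\hat A_h-A_h|\le76\sqrt{dm/n'}\,s_h\sqrt{\lambda_h}+2H\lambda_h/R.$$
By (14) and Lemma 1(a), $\sum_h\hat q_h^\pi(s_h^2)\le17H^2$. Cauchy–Schwarz and (15) now give
$$\sum_h\hat q_h^\pi(|\hat A_h-A_h|)\le314H\sqrt{dm/n'}+2H/\sqrt K .$$

Finally, $a\approx b$ implies $|a-b|\le2\gamma Hb+\xi$. Apply this to both parts of $A_h/(2H)$, and use $|A_h|\le2\omega_h$ and (13):
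$$\sum_h|\hat q_h^\pi(A_h)-q_h^\pi(A_h)|\le4\gamma H\Delta+4H^2\xi\le3/\sqrt K .$$
The last two bounds add up to at most $\varepsilon_t$. ∎

### A.6 Proof of the main theorem

There are $O(\log M)$ phases in all, so the total failure probability is $O(H\delta\log M)\le p$.

**Regret.** Stage 1 contributes at most $2\sqrt K$. By (13), Stage 2 contributes at most $6H\lceil K^{3/4}\rceil\Delta\le\sqrt K$. The first phase of Stage 3 contributes $O(\iota K_0\Delta)=O(\iota\sqrt K)$.

Consider the candidate indexed by the net points nearest to the parameters of $Q_h^*/H$. Its greedy action has gap $V_h^*-Q_h^*\le2H/K$, and its $\kappa$-action has gap at most $2\omega_h$. By (1) and (13), its suboptimality is at most $2H^2/K+2\gamma\Delta\le2/\sqrt K$.

By Lemma 5, the best candidate is never eliminated. So every member of $\Pi_{t+1}$ is $(4\varepsilon_t+2/\sqrt K)$-optimal. Let $L$ be the list of phase $t+1$. Applying both relations of Lemma 1(a) to $(V_h^*-Q_h^*)/H$, and using (1),
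$$J^*-J(\sigma^L)\le\frac4{|L|}\sum_{\pi\in L}(J^*-J(\pi))+3H^2\xi=O(\varepsilon_t).$$
Phase $t+1$ starts only if $8\iota n_t'\le K$. The remaining regret is therefore at most
$$\sum_{t:\,8\iota n_t'\le K}O(\iota\,n_t'\,\varepsilon_t)=O\big(H\sqrt{dm\iota K}\big)=O\big(\sqrt{d^2H^3K\iota^2}\big).$$

**Switching cost.** By Lemma 2, the two unguided runs cost at most $2+2\log(32dH)$ at each $(h,x)$. Every other policy change costs at most $1$. There are $O(\log\log K_0)$ such changes in Stage 1 and $O(\log(K/K_0))$ afterwards, and both numbers are $O(\log M)$. This count holds on every run. It also shows that $N^{\rm gl}\le2H+O(\log M)$. ∎

### A.7 Proof of Corollary 1

We use correlated sampling, in the spirit of Kleinberg and Tardos (2002). Give each pair $(h,x)$ a seed $(E_a)_{a\in\mathcal A}$ of independent standard exponential variables. When Algorithm 2 requests $\pi^k$, play the deterministic policy
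$$\tilde\pi_h^k(x)=\arg\min_aE_a/\pi_h^k(a|x).$$
For a fresh seed, this action has law $\pi_h^k(\cdot|x)$. Two laws $\nu,\nu'$ sharing a seed select the same action with probability
$$\sum_{a:\,\nu_a\nu'_a>0}\frac1{\sum_b\max\{\nu_b/\nu_a,\ \nu'_b/\nu'_a\}}\ge\frac{\sum_a\min\{\nu_a,\nu'_a\}}{\sum_b\max\{\nu_b,\nu'_b\}}\ge1-2\,\mathrm{TV}(\nu,\nu').$$

**(a)** After each episode, redraw the $H$ seeds that were used. By induction, the current seeds are fresh conditionally on all past trajectories. So the trajectories have exactly the same law as under Algorithm 2.

A pair not visited in episode $k$ changes its action with conditional probability at most twice its total variation movement. Visited pairs contribute at most $KH$ changes in all. Theorem 1 now gives the bound on $\mathbb E\,N^{\rm loc}$.

The realized return of episode $k$ has mean $J(\pi^k)$ given the past trajectories. It has mean $J(\tilde\pi^k)$ given also the seeds drawn so far. Two applications of Azuma's inequality show that the two regrets differ by $O(H\sqrt{K\iota})$, except with probability $p$.

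**(b)** Never redraw the seeds. Then $\tilde\pi^k$ changes only when $\pi^k$ does, which bounds $N^{\rm gl}$. The trajectories can be coupled with those of Algorithm 2 until some pair $(h,x)$ is visited twice. That event has probability at most $HK\cdot K\cdot p/(HK^2)=p$. The comparison of regrets in (a) applies unchanged. ∎

## Appendix B: Analysis for Lower Bound

### B.1 Construction

Let $k_0=1$, and for $j=1,\dots,\ell$ put
$$k_j=\big\lfloor200\varrho\sqrt{Kk_{j-1}}\big\rfloor,\qquad\Delta_j=\frac1{16\sqrt{Hk_{j-1}}}.$$
By induction $k_j\le(200\varrho)^2K^{1-2^{-j}}$, which is at most $K$ by the choice of $\ell$. It follows that
$$k_j-k_{j-1}\ge198\varrho\sqrt{Kk_{j-1}}\ge198k_{j-1},$$
and hence $\sum_j\Delta_j\le1/4$.

The states are pairs $(b,i)\in\{0,1\}\times[S/2]$, and the initial state is uniform. The reward is the bit $b$, and the actions are $a\in\{\pm1\}^\ell$. For a hidden $y\in\{\pm1\}^\ell$, the transition at every step is
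$$\mathbb P_h\big((b',i')\,\big|\,x,a\big)=\frac2S\Big(\frac12+(2b'-1)\sum_j\Delta_ja_jy_j\Big).$$
This is a linear MDP with
$$\phi((b,i),a)=\big(\tfrac12,\tfrac b2,\Delta_1a_1,\dots,\Delta_\ell a_\ell\big),\qquad\mu_h(b',i')=\tfrac2S\big(1,0,(2b'-1)y\big),\qquad\theta_h=(0,2,0,\dots,0),$$
padded with zeros to dimension $d$. The norm conditions hold because $\|\phi\|\le1$, $\|\theta_h\|^2=4\le d$ and $\|\mu_h(v)\|^2\le\max\{4,1+\ell\}\le d$.

### B.2 Minimax Lower Bound

Draw $y$ uniformly. Define the average error of the $j$-th sign in episode $k$ by
$$e_k^j=\frac1{S(H-1)}\sum_{h<H}\sum_x\pi_h^k(a_j\ne y_j\,|\,x).$$

*The sign is unknown at episode $k_{j-1}$.* Flipping $y_j$ changes the mean of each next bit by $2\Delta_j$, and these means lie in $[1/4,3/4]$. By the chain rule, the two laws of the history before episode $k_{j-1}$ have KL divergence at most
$$Hk_{j-1}\cdot\frac{(2\Delta_j)^2}{3/16}=\frac1{12}.$$
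By Pinsker's inequality, their total variation distance is below $1/4$. Hence $\mathbb E\,e_{k_{j-1}}^j\ge3/8$.

*The sign is mostly correct by episode $k_j$.* Under any policy, each state has probability at least $1/(2S)$ at each step. For $h<H$, action $a$ has gap $2\sum_j\Delta_j\mathbf 1\{a_j\ne y_j\}$. By (1),
$$J^*-J(\pi^k)\ge(H-1)\Delta_j\,e_k^j.$$
The regret assumption therefore gives some $k\in(k_{j-1},k_j]$ with
$$\mathbb E\,e_k^j\le\frac{\varrho\sqrt K}{(H-1)\Delta_j(k_j-k_{j-1})}\le\frac{16\sqrt H}{198(H-1)}<\frac18 .$$

The quantity $S(H-1)(e_{k_{j-1}}^j-e_k^j)$ is at most the local switching cost incurred between episodes $k_{j-1}$ and $k_j$. Its expectation is at least $S(H-1)/4$. Summing over the $\ell$ intervals gives $\mathbb E\,N^{\rm loc}\ge S(H-1)\ell/4$ on average over $y$, and hence for some $y$. ∎
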